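# Generic finite reduction and Lipschitz stability in tame semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-infinite programs over a compact subset of $\mathbb R^n$ with uniformly Lipschitz data that depend continuously on an index from a compact metric space. The set, the objective and each single constraint are assumed definable in an o-minimal structure, for instance semialgebraic. No convexity, prox-regularity or constraint qualification is imposed. For an open dense set of continuous right-hand sides, every solution is a local solution of a subprogram with at most $n$ of the constraints. It therefore satisfies a Karush-Kuhn-Tucker (KKT) condition with one limiting subgradient per constraint. If linear perturbations of the objective are also allowed, the solution is unique and locally Lipschitz on an open dense subset of the feasible parameters. Without definability, both the reduction and this KKT condition can fail on a nonmeagre set.

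*2020 Mathematics Subject Classification.* 90C34, 90C31, 49J52, 49J53.

*Key words and phrases.* Semi-infinite optimization, limiting subdifferential, Nürnberger condition, Lipschitz stability, Baire category.

## 1. Introduction

Let $X=\mathbb R^n$ and $P=\mathbb R^m$, where $m=0$ is allowed. Let $T$ be a nonempty compact metric space and $\Omega\subset X$ a nonempty closed set. Given $f,g_t\colon P\times X\to\mathbb R$, consider the program

$$\min f(p,x)\quad\text{subject to}\quad x\in\Omega,\quad g_t(p,x)\le b(t),\ t\in T,\tag{1.1}$$

with parameter $z=(p,b)\in Z:=P\times C(T)$. We write $G(z)$, $\mu(z)$ and $S(z)$ for its feasible set, optimal value and solution set, and $T(z,x)$ for the set of indices active at $x$. Call $T_0\subset T(z,x)$ a *KKT set* at $(z,x)$ if

$$0\in\partial_xf(p,x)+\operatorname{cone}\Big(\bigcup_{t\in T_0}\partial_xg_t(p,x)\Big)+N(x;\Omega).\tag{1.2}$$

Here $\partial_x$ and $N$ are the limiting subdifferential and normal cone, and "cone" denotes the convex conical hull. The associated qualification condition is

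$$0\notin\operatorname{cl}\operatorname{co}\Big(\bigcup_{t\in T(z,x)}\partial_xg_t(p,x)\Big)+N(x;\Omega).\tag{CQ}$$

Huy, Wong and Yao [12, Theorem 3.2] derive (1.2) at minimizers from (CQ) and the upper semicontinuity of the subdifferentials in $(t,x)$. Their stability result [12, Theorem 4.2] rests on the *extended Nürnberger condition* of [4, 5]: (CQ) holds and no KKT set has fewer than $n$ elements. Together with prox-regularity and semicontinuity assumptions, this gives the pseudo-Lipschitz property of $S$.

Although (1.2) is written with limiting subdifferentials, it allows several subgradients of the same constraint to be mixed. For the constraints it is thus no sharper than its Clarke version. In a finite program one subgradient per constraint suffices, but in a semi-infinite program the mixing can be necessary (Example 3.4). We ask:

*Is the mixing in (1.2) needed for typical right-hand sides? And is the solution typically stable even when the smallest KKT set has fewer than $n$ elements?*

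The answers depend on whether the data are tame. For uniformly Lipschitz definable data and compact $\Omega$, we show that the least size $k\le n$ of a KKT set is locally constant on an open dense subset of the feasible parameters. There, $k$ of the constraints already force local optimality, so no mixing is needed (Theorem 3.1). If $p$ includes a linear perturbation of the objective, then $S$ is also single-valued and locally Lipschitz there, whatever $k$ is (Theorem 4.1). Without definability, mixing can be needed on a residual subset of an open set, even under all the hypotheses of [12, Theorem 3.2] (Theorem 3.5).

The closest earlier results are the following.

- Reduction to $n$ constraints is classical for convex and quasiconvex programs under Slater-type conditions [3, 15]. It comes from Helly's theorem, which is unavailable here. The reduction ansatz of smooth semi-infinite programming [11] is a different statement, since its indices move with $x$.
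- Stable and generic strong uniqueness for linear semi-infinite programs, with all coefficients perturbed, were studied in [9, 19].
- Generic optimality, stability and qualification conditions for smooth or semialgebraic programs under finite-dimensional perturbations were obtained in [2, 7, 21]. In (1.1) the perturbation is infinite-dimensional and the feasible set need not be definable.
- Multiplier rules and supremum formulas for infinitely many Lipschitz functions are given in [17, 18, 20, 22]. They are not restricted to generic data, but they use convex hulls, subgradients at neighbouring points or indices, or regularity assumptions.

To our knowledge, neither generic reduction nor generic Lipschitz stability was known for nonconvex programs under perturbations in $C(T)$. Our proof uses the projection formula of [1], Fort's generic continuity argument [8], and the idea of stability of KKT indices from [5]. The additional step is to choose a finite model of (1.1) whose smallest KKT set is as large as possible, and to show that its behaviour spreads to a whole neighbourhood in $Z$.

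Section 2 collects the preliminaries. Section 3 treats the optimality condition and Section 4 the solution map. Section 5 specializes to smooth and to convex programs.

## 2. Basic definitions and preliminaries

Parameters are measured by the maximum of the Euclidean norm of $p$ and the supremum norm of the right-hand side. We use the following assumptions.

**(H1)** The map $(t,p,x)\mapsto g_t(p,x)$ is continuous. On each bounded subset of $P\times X$, the functions $f$ and $g_t$ are Lipschitz with a constant independent of $t$.

**(H2)** The set $\Omega$, and the restrictions of $f$ and of each $g_t$ to compact boxes, are definable in one o-minimal structure on the real field.

**(H3)** We have $p=(q,c)$ with $c\in\mathbb R^n$ and $f(p,x)=f_0(q,x)+\langle c,x\rangle$, and the $g_t$ do not depend on $c$.

Assumption (H2) covers semialgebraic functions, real-analytic functions, and finite maxima and minima of these. It says nothing about the dependence on $t$. For cell decomposition, dimension theory and the definable Sard theorem we refer to [6].

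For $s\in T^k$ and $\gamma\in\mathbb R^k$, with $k\ge0$, let $\mathcal P_s(p,\gamma)$ be the finite program
$$\min f(p,x)\quad\text{subject to}\quad x\in\Omega,\quad g_{s_i}(p,x)\le\gamma_i,\ i=1,\dots,k.$$
Its feasible set, value and solution set are $G_s$, $\mu_s$ and $S_s$. Put $b_s=(b(s_1),\dots,b(s_k))$. The same notation is used for finite subsets of $T$.

We need four standard facts about locally Lipschitz functions. The first three follow from the calculus in [16].

**(F1)** If $x$ locally minimizes $h_0$ on $\{y\in\Omega: h_i(y)\le0,\ 1\le i\le k\}$, then
$$0\in\sum_{i=0}^k\lambda_i\partial h_i(x)+N(x;\Omega)$$
for some $\lambda_i\ge0$, not all zero, with $\lambda_ih_i(x)=0$ for $i\ge1$. Under (CQ) one can take $\lambda_0=1$.

**(F2)** For a finite system, (CQ) at a feasible point $x$ persists at nearby feasible points. It also implies that $x$ is a limit of points of $\Omega$ satisfying all inequalities strictly. Indeed, otherwise $x$ would locally minimize $\max_{i\ge1} h_i$ on $\Omega$ with value $0$, contradicting (CQ).

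**(F3)** If $h_j\to h$ locally uniformly and $u\in\partial h(x)$, then there are $x_j\to x$ and $u_j\in\partial h_j(x_j)$ with $u_j\to u$.

**(F4)** Suppose that $\Omega$ and finitely many functions $h$ are definable. Then $\Omega$ has a finite partition into definable $C^1$ manifolds $M$, on which each $h$ is $C^1$, with the following property. If $x\in M$ and $v$ is tangent to $M$ at $x$, then $v\perp N(x;\Omega)$ and
$$\langle u,v\rangle=d(h|_M)(x)v\quad\text{for all }u\in\operatorname{co}\partial h(x).$$
This is [1, Corollary 9], applied to each $h$ and to the indicator of $\Omega$, followed by a common refinement.

The first lemma shows that the upper semicontinuity assumed in [12] is automatic at most indices.

**Lemma 2.1.** *Assume (H1). There are a residual set $T_*\subset T$ and residual sets $P_t\subset P$, $t\in T_*$, with the following property. If $t\in T_*$, $p\in P_t$ and $(t_j,p_j,x_j,u_j)\to(t,p,x,u)$ with $u_j\in\partial_xg_{t_j}(p_j,x_j)$, then $u\in\partial_xg_t(p,x)$. The same holds for $f$ at the points of a residual set $P_f\subset P$.*

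*Proof.* For $w\in\mathbb Q^{2n}$ let $d_w(t,p)$ be the distance from $w$ to the graph of $\partial_xg_t(p,\cdot)$. By (F3), $d_w$ is upper semicontinuous. Hence all the $d_w$ are continuous at every point of a residual subset of $T\times P$.

At such a point, the convergence in the statement gives $d_w(t,p)\le\|w-(x,u)\|$ for all $w$. So $(x,u)$ lies in the graph, which is closed. The Kuratowski–Ulam theorem [14, Theorem 8.41] now provides $T_*$ and the sets $P_t$. The argument for $f$ is the same. ∎

The second lemma realizes finite programs as instances of (1.1). For a nonempty finite set $F\subset T$ put $h(F)=\max_{s\in T}d(s,F)$.

**Lemma 2.2.** *Assume (H1), let $\Omega$ be compact, and let $P_0\subset P$ be a bounded open box. There are affine nonexpansive maps $E_F\colon\mathbb R^F\to C(T)$ such that:*

(a) *$(E_F\beta)|_F=\beta$, and $E_F(b|_F)\to b$ as $h(F)\to0$, for every $b\in C(T)$;*

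(b) *if $p\in P_0$ and $x\in G_F(p,\beta)$, then $g_s(p,x)<(E_F\beta)(s)$ for all $s\notin F$.*

*Thus (1.1) at $(p,E_F\beta)$ has the same feasible points and active indices as $\mathcal P_F(p,\beta)$.*

*Proof.* If $F=T$, take the identity. Otherwise let $(\theta_t)_{t\in F}$ be the partition of unity obtained by normalizing the functions
$$s\mapsto(2h(F)-d(s,t))_+\prod_{t'\in F\setminus\{t\}}d(s,t').$$
Put $\rho(s,t)=d(s,t)+\max_{\operatorname{cl}P_0\times\Omega}|g_s-g_t|$ and
$$(E_F\beta)(s)=\sum_{t\in F}\theta_t(s)\big(\beta_t+\rho(s,t)\big).$$
Since $\theta_t(t)=1$, and $\theta_t(s)=0$ when $d(s,t)\ge2h(F)$, assertion (a) follows from uniform continuity. In (b) we have $g_s(p,x)<\beta_t+\rho(s,t)$ for every $t\in F$, and it remains to average. ∎

## 3. Necessary optimality condition

**Theorem 3.1.** *Let $\Omega$ be compact and assume (H1) and (H2). There is an open dense set $\mathcal G\subset Z$ such that $\mathcal G\cap\operatorname{dom}S$ is open and the following holds. For every $z=(p,b)\in\mathcal G\cap\operatorname{dom}S$ there are distinct indices $s_1,\dots,s_k$, with $k\le n$, such that at every $x\in S(z)$:*

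(i) *(CQ) holds and $s_1,\dots,s_k$ are active;*

(ii) *$x$ is a local minimizer of the finite program $\mathcal P_s(p,b_s)$;*

(iii) *there are $\lambda_1,\dots,\lambda_k>0$ with*
$$0\in\partial_xf(p,x)+\sum_{i=1}^k\lambda_i\,\partial_xg_{s_i}(p,x)+N(x;\Omega);$$

(iv) *no KKT set has fewer than $k$ elements.*

*The number $k$ is locally constant on $\mathcal G\cap\operatorname{dom}S$.*

By (ii), every necessary optimality condition for finite programs, of any order, applies at these solutions.

We first describe finite programs by countably many data. A *type* $\tau$ of length $k$ consists of a finite union $K\subset X$ of closed rational balls, an open rational box $Q\subset P\times\mathbb R^k$, and an open rational interval $J$. When (H3) is assumed, it also includes a positive integer $L$. A tuple $s\in T^k$ *has type $\tau$* if (T1) below holds and, when (H3) is assumed, (T2) holds as well.

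**(T1)** If $(p,\gamma)\in Q$ and $x$ is a local minimizer of $\mathcal P_s(p,\gamma)$ with $f(p,x)\in J$, then $f(p,y)\ge f(p,x)$ for all $y\in K\cap G_s(p,\gamma)$.

**(T2)** If $x,x'\in K$ are such local minimizers for $(p,\gamma),(p',\gamma')\in Q$ respectively, then $\|x-x'\|\le L\|(p,\gamma)-(p',\gamma')\|$.

Condition (T2) is needed only in Section 4. In the next lemma, $P_0$ is a bounded open box.

**Lemma 3.2.** *Under the assumptions of Theorem 3.1, for each nonempty finite $F\subset T$ there is an open dense set $D_F\subset P_0\times\mathbb R^F$ with the following property. For each $(\bar p,\bar\beta)\in D_F$ with $G_F(\bar p,\bar\beta)\ne\emptyset$ there is $I\subset F$, $|I|\le n$, such that:*

(a) *at each $x\in S_F(\bar p,\bar\beta)$, condition (CQ) holds, $I$ is a KKT set contained in every KKT set, and $x$ is a local minimizer of $\mathcal P_I(\bar p,\bar\beta_I)$;*

(b) *an enumeration of $I$ has a type with $S_F(\bar p,\bar\beta)\subset\operatorname{int}K$, $(\bar p,\bar\beta_I)\in Q$ and $\mu_F(\bar p,\bar\beta)\in J$.*

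*Proof.* We obtain $D_F$ by discarding the closures of finitely many nowhere dense definable sets.

First discard the boundary of $\operatorname{dom}G_F$. Discarding further, we may assume that $\mu_F$ is $C^2$ on what remains of $\operatorname{dom}G_F$, and that each $\partial\mu_F/\partial\beta_t$ is locally either identically zero or nowhere zero. Put
$$I=\{t\in F:(\partial\mu_F/\partial\beta_t)(\bar p,\bar\beta)\ne0\}.$$
Near $(\bar p,\bar\beta)$ we then have $\mu_F(p,\beta)=\nu(p,\beta_I)$ for a $C^2$ function $\nu$.

*Multipliers.* We claim that the following holds outside a nowhere dense definable set. Whenever $x\in S_F(p,\beta)$ and
$$0\in\lambda_0\partial_xf(p,x)+\sum_{t\in F}\lambda_t\operatorname{co}\partial_xg_t(p,x)+N(x;\Omega),\tag{3.1}$$
with nonnegative multipliers that vanish at inactive indices, one has
$$\lambda_t=-\lambda_0\,\frac{\partial\mu_F}{\partial\beta_t}(p,\beta),\qquad t\in F.\tag{3.2}$$

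The set of $(p,\beta)$ where this fails is definable. So it suffices to show that its fibre over each $p$ has dimension less than $|F|$. Fix $p$ and apply (F4) to $f(p,\cdot)$ and the $g_t(p,\cdot)$, $t\in F$. Partition the graph of $S_F(p,\cdot)$ into finitely many definable $C^1$ manifolds $\Gamma$, on each of which $x$ stays in one manifold $M$ and the active set is constant. The critical values of the projections $\Gamma\to\mathbb R^F$ form a set of dimension less than $|F|$.

If $\beta$ is not such a value, then through each $(\beta,x)\in\Gamma$ there is a local $C^1$ section $\beta'\mapsto(\beta',\xi(\beta'))$ of $\Gamma$. Along it,
$$\xi(\beta')\in M,\qquad f(p,\xi(\beta'))=\mu_F(p,\beta'),\qquad g_t(p,\xi(\beta'))=\beta'_t\ \text{ for active }t.$$
Pairing (3.1) with the tangent vector $\partial\xi/\partial\beta_t$ and using (F4) gives (3.2). This proves the claim, and we discard the exceptional set.

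Taking $\lambda_0=0$ in (3.2) gives (CQ). By (F1), relation (3.1) is then solvable with $\lambda_0=1$, and by (3.2) the positive multipliers are exactly those indexed by $I$. So $I$ is the smallest KKT set. Carathéodory's theorem for cones gives $|I|\le n$.

*Localization.* Choose a small $\varepsilon>0$ and put $\beta_t^+=\bar\beta_t+\varepsilon$ for $t\in F\setminus I$. Then $\mu_F(p,\gamma,\beta^+)=\nu(p,\gamma)$ for $(p,\gamma)$ near $(\bar p,\bar\beta_I)$. Hence every solution of $\mathcal P_F(p,\gamma,\bar\beta_{F\setminus I})$ also solves $\mathcal P_F(p,\gamma,\beta^+)$, where the constraints outside $I$ are inactive. It is therefore a local minimizer of $\mathcal P_I(p,\gamma)$ with value $\nu(p,\gamma)$. This completes (a).

Choose $K$ with $S_F(\bar p,\bar\beta)\subset\operatorname{int}K$ such that $g_t(\bar p,\cdot)<\beta_t^+$ on $K$ for $t\in F\setminus I$. For $(p,\gamma)$ near $(\bar p,\bar\beta_I)$ we get
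$$K\cap G_I(p,\gamma)\subset G_F(p,\gamma,\beta^+),\quad\text{so}\quad f(p,\cdot)\ge\nu(p,\gamma)\ \text{ on }K\cap G_I(p,\gamma).\tag{3.3}$$

*Local minimum values.* Let $\Lambda_I(p,\gamma)$ be the set of objective values at local minimizers of $\mathcal P_I(p,\gamma)$. Each is the minimum over the feasible points of some rational ball, so this set is countable. Being definable, it is finite.

By cell decomposition, outside a nowhere dense definable set $\Lambda_I$ is locally given by finitely many continuous functions with disjoint graphs. We discard the preimages of these exceptional sets for all subsets $I$ of $F$. Since $\nu$ is a continuous selection of $\Lambda_I$, we can choose $J$ and $Q$ so small that (3.3) holds on $Q$ and
$$\Lambda_I(p,\gamma)\cap J=\{\nu(p,\gamma)\}\quad\text{for }(p,\gamma)\in Q.$$
This gives (T1).

Finally assume (H3). A point $x$ as in (T2) has value $\nu(p,\gamma)$, so by (3.3) it solves $\mathcal P_F(p,\gamma,\beta^+)$. Any solution is a supergradient of the value as a function of $c$. Hence $x=\nabla_c\nu(p,\gamma)$. As $\nu$ is $C^2$, (T2) holds after shrinking $Q$. ∎

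*Proof of Theorem 3.1.* Let $O\subset Z$ be an open ball, and choose $P_0$ with $O\subset P_0\times C(T)$. It suffices to find a nonempty open subset of $O$ that either misses $\operatorname{dom}S$, or lies in $\operatorname{dom}S$ and satisfies (i)–(iv) with constant $k$. The union of all such subsets is then $\mathcal G$. The infeasible parameters form an open set, so we may assume $O\subset\operatorname{dom}S$. By compactness, $\mu$ is lower semicontinuous.

*Step 1: types are generically open.* Let $A_\tau\subset T^k$ be the set of tuples of type $\tau$. For $r>0$, consider the set of $(s,p,\gamma,x)$ for which some $y\in G_s(p,\gamma)$ satisfies $\|y-x\|\le r$ and $f(p,y)<f(p,x)$. It is $\sigma$-compact, so local minimality of $x$ is a Borel condition on $(s,p,\gamma,x)$.

Thus $T^k\setminus A_\tau$ is the projection of a Borel set. It is analytic and has the Baire property [14, Theorem 21.6]. Hence $A_\tau$ differs from an open set by a meagre set. Let $M_k$ be the union of these meagre sets over the countably many types of length $k$. Then $M_k$ is meagre, and

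$$\text{if }t\in A_\tau\setminus M_k,\text{ then every }s\notin M_k\text{ close enough to }t\text{ lies in }A_\tau.\tag{3.4}$$

Call a nonempty finite set $F\subset T_*$ *admissible* if, for all $k\le n$, no $k$-tuple of distinct elements of $F$ lies in $M_k$. For each $N$, a residual set of points of $T^N$ enumerate admissible sets. So there are admissible sets with $h(F)$ arbitrarily small.

A *model* is a triple $(F,p,\beta)$ with $F$ admissible, $(p,\beta)\in D_F$ and $p\in P_f\cap\bigcap_{t\in F}P_t$. Its *point* is $(p,E_F\beta)$. If this point is feasible, the set $I$ of Lemma 3.2 is the *basis* of the model. For fixed admissible $F$, the pairs $(p,\beta)$ that give models are dense in $P_0\times\mathbb R^F$. By Lemma 2.2, points of models are dense in $O$.

*Step 2: a maximal model.* Among the models whose point lies in $O$, choose one, $(\bar F,\bar p,\bar\beta)$, whose basis $\{t_1,\dots,t_k\}$ has the largest cardinality. Let $\bar z=(\bar p,\bar b)$ be its point, and let $\tau$ be the type given by Lemma 3.2(b).

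By (3.4) there are open sets $W_i\ni t_i$ with pairwise disjoint closures such that every tuple in $W\setminus M_k$ has type $\tau$, where $W=W_1\times\dots\times W_k$. We may also assume that $(\bar p,\bar b_s)\in Q$ for all $s\in\operatorname{cl}W$.

By (F2) and Lemma 2.2(b), each point of $S(\bar z)$ is a limit of points of $\Omega$ that satisfy all constraints of (1.1) strictly. Each of these remains feasible for $z$ near $\bar z$. So $\mu$ is continuous and $S$ is upper semicontinuous at $\bar z$. Consequently there is an open ball $O'\subset O$ centred at $\bar z$ such that, for $z=(p,b)\in O'$,
$$S(z)\subset\operatorname{int}K,\qquad\mu(z)\in J,\qquad(p,b_s)\in Q\ \text{ for all }s\in\operatorname{cl}W.\tag{3.5}$$

We claim that, after shrinking $O'$, for all $z\in O'$ and $x\in S(z)$,
$$\text{(CQ) holds at }(z,x),\text{ and every KKT set at }(z,x)\text{ meets each }W_i.\tag{3.6}$$

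Suppose that (3.6) fails at $(z_j,x_j)$ with $z_j\to\bar z$. We may assume $x_j\to x\in S(\bar z)$. By Carathéodory's theorem, along a subsequence there are a fixed $N\le n+1$, indices $r_{jl}\in T(z_j,x_j)$ for $1\le l\le N$, and
$$u_{j0}\in\partial_xf(p_j,x_j),\qquad u_{jl}\in\partial_xg_{r_{jl}}(p_j,x_j),\qquad v_j\in N(x_j;\Omega),\qquad\lambda_{jl}\ge0,$$
such that
$$\sum_{l=0}^N\lambda_{jl}=1,\qquad\sum_{l=0}^N\lambda_{jl}u_{jl}+v_j\to0.$$
Moreover, either $\lambda_{j0}=0$ for all $j$, or all the $r_{jl}$ lie outside one fixed $W_i$.

The multipliers and vectors are bounded and $T$ is compact, so we may pass to limits. The limit indices $r_l$ belong to $T(\bar z,x)\subset\bar F$. Lemma 2.1 therefore gives $u_0\in\partial_xf(\bar p,x)$ and $u_l\in\partial_xg_{r_l}(\bar p,x)$. Also $v\in N(x;\Omega)$. By (CQ) at $(\bar z,x)$, we have $\lambda_0>0$. So the second alternative holds, and $\{r_1,\dots,r_N\}$ is a KKT set at $(\bar z,x)$ that omits $t_i$. This contradicts Lemma 3.2(a) and proves (3.6).

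*Step 3: other models in $O'$.* Consider any model with point $z=(p,b)\in O'$. Its basis is a KKT set, so by (3.6) it meets each $W_i$. By maximality it has at most $k$ elements. It is therefore enumerated by a tuple $s\in W$. By admissibility $s\notin M_k$, so $s$ has type $\tau$. Lemma 3.2(a), (3.5) and (T1) now yield
$$f(p,y)\ge\mu(z)\quad\text{for all }y\in K\cap G_s(p,b_s).\tag{3.7}$$

*Step 4: arbitrary points of $O'$.* Let $z=(p,b)\in O'$. The set of $(p',b')$ satisfying
$$b'(t)-b(t)>\max_{y\in\Omega}|g_t(p',y)-g_t(p,y)|\quad\text{for all }t\in T\tag{3.8}$$
is open and has $z$ in its closure. Choose points $z_j\to z$ of models in this set. Then $G(z)\subset G(z_j)$, so $\mu(z_j)\to\mu(z)$. Let $s^j\in W$ enumerate their bases, and pass to a subsequence with $s^j\to s\in\operatorname{cl}W$. Letting $j\to\infty$ in (3.7) gives
$$f(p,y)\ge\mu(z)\quad\text{if }y\in K\cap\Omega\text{ and }g_{s_i}(p,y)<b(s_i)\text{ for all }i.\tag{3.9}$$

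Let $x\in S(z)$. By (3.6), the finite system indexed by $s$ satisfies (CQ) at $x$. By (F2), and since $x\in\operatorname{int}K$, every $y\in G_s(p,b_s)$ near $x$ is a limit of points as in (3.9). Hence $f(p,y)\ge\mu(z)=f(p,x)$, which is (ii).

Now (F1) gives the inclusion in (iii) with $\lambda_i\ge0$. The set $\{s_i:\lambda_i>0\}$ is a KKT set, so it meets every $W_l$. The closures of the $W_l$ are disjoint, so all $\lambda_i$ are positive. This proves (i) and (iii). Assertion (iv) follows from (3.6). ∎

**Corollary 3.3.** *Assume (H1) and (H2), with $\Omega$ merely closed. For all $z$ in a residual subset of $Z$, every local minimizer $x$ of (1.1) satisfies (i)–(iv) for some $k\le n$ indices depending on $x$.*

*Proof.* Intersect the sets $\mathcal G$ obtained for $\Omega\cap B$, where $B$ ranges over the closed rational balls meeting $\Omega$. Every local minimizer is a global minimizer over some $\Omega\cap B$ and lies in $\operatorname{int}B$. ∎

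The first example shows that the topology of $C(T)$ matters.

**Example 3.4.** Let $T=[-1,1]$, $x=(y,r)\in\Omega=[-1,1]^2$, $f(x)=r$ and $g_t(x)=-|y-t|-r$. Let $b$ be close to $-t^2/4$ in the $C^1$ norm. The constraints then amount to $r\ge-b(y)$. Every solution is interior to $\Omega$, and its only active index is $t=y$.

There $\partial g_t(x)=\{(1,-1),(-1,-1)\}$. Condition (1.2) holds, but only by mixing both subgradients. So (ii) and (iii) fail on a $C^1$-open set of right-hand sides, although the data are piecewise linear.

Next we show that (H2) cannot be replaced by the hypotheses of [12, Theorem 3.2]. The construction iterates the slow spiral maps of John [13].

**Theorem 3.5.** *There are data satisfying (H1) and (H3), with $n=3$, $T=[0,1]^2$, $\Omega$ compact and convex, $f$ linear in $x$, and $(t,x)\mapsto\partial g_t(x)$ upper semicontinuous, for which the following holds on a residual subset of a nonempty open set $O\subset Z$. The solution $x$ is unique, lies in $\operatorname{int}\Omega$, satisfies (CQ), and has exactly one active index $t$, but*
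$$0\notin\lambda_0\nabla_xf(p,x)+\lambda\,\partial g_t(x)\quad\text{for all }\lambda_0,\lambda\ge0\text{ not both zero}.$$
*In particular, $x$ is not a local minimizer of any finite subprogram.*

*Proof. Step 1: a function on the plane.* Identify $\mathbb R^2$ with $\mathbb C$. Choose distinct points $q_1,q_2,\dots$ such that each residue class of $j$ modulo $4$ gives a dense subsequence. Put $\varphi_0(y)=\operatorname{Re}y$ and $\varphi_j=\varphi_{j-1}\circ R_j$, where
$$R_j(q_j+w)=q_j+e^{\mathrm i\vartheta_j(|w|)}w.$$
Here $\vartheta_j$ is smooth, is constant near $0$, vanishes on $[r_j,\infty)$, and satisfies $|r\vartheta_j'(r)|\le2^{-j-2}$. The radii are chosen so that $0<r_j\le2^{-j}$ and $r_j\le2^{-j-1}|q_j-q_l|$ for $l<j$.

Since $\int_0 dr/r$ diverges, $\vartheta_j(0)$ can be prescribed freely. We choose it so that $\nabla\varphi_j(q_j)$ is a positive multiple of $\mathrm i^{\,j}$.

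The singular values of $DR_j$ lie within $2^{-j-2}$ of $1$. Hence $\frac12\le|\nabla\varphi_j|\le2$ everywhere. Also $|\varphi_j-\varphi_{j-1}|\le4r_j$, and this difference vanishes outside the disc of radius $r_j$ about $q_j$. For $l<j$ it therefore vanishes near $q_l$ and is bounded by $2^{2-j}|y-q_l|$.

It follows that $\varphi_j$ converges uniformly to a $2$-Lipschitz function $\varphi$, which is differentiable at each $q_l$ with gradient $\nabla\varphi_l(q_l)$. By (F3),
$$|u|\ge\tfrac12\quad\text{for all }y\in\mathbb R^2\text{ and }u\in\partial\varphi(y).\tag{3.10}$$

Given $y_0$ and a nonempty open set $W\subset T$, we can choose $s_1,\dots,s_4\in W$ so that the points $y_0-s_i$ are points $q_j$ from the four residue classes. Since $1/(2\sqrt2)>1/3$,
$$\max_i\big(\varphi(y-s_i)-\varphi(y_0-s_i)\big)\ge\tfrac13|y-y_0|\quad\text{for }y\text{ near }y_0.\tag{3.11}$$

*Step 2: the program.* For $x=(y,r)\in\mathbb R^2\times\mathbb R$ and $p=c\in\mathbb R^3$ put
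$$f(c,x)=r+\langle c,x\rangle,\qquad g_t(x)=\varphi(y-t)-r,\qquad\psi_b(y)=\max_{t\in T}\big(\varphi(y-t)-b(t)\big).$$
The map $(t,x)\mapsto\partial g_t(x)=\partial\varphi(y-t)\times\{-1\}$ is upper semicontinuous, and (CQ) holds at all feasible points interior to $\Omega$.

Let $b_0(t)=\varphi(-t)$. By (3.11), $|y|/3\le\psi_{b_0}(y)\le2|y|$ on a closed disc $D$ about $0$ of radius at most $1/4$. Put $\Omega=D\times[-1,1]$.

On a small neighbourhood $O$ of $(0,b_0)$, the solutions are the points $(y,\psi_b(y))$ where $y$ minimizes
$$H(y)=\psi_b(y)+\langle a,y\rangle,\qquad a=\frac{(c_1,c_2)}{1+c_3},$$
over $D$. We take $O$ so small that $|a|<1/4$ and all solutions are interior to $\Omega$.

*Step 3: generically one index is active.* Let $O_N$ be the set of $z\in O$ for which $\{(x,t):x\in S(z),\ t\in T(z,x)\}$ has diameter less than $1/N$. This set of pairs depends upper semicontinuously on $z$, so $O_N$ is open. We show that it is dense in $O$.

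Start from any point of $O$. After a small change of $c$, the minimizer $y_0$ of $H$ is unique, because the concave function $a\mapsto\min_DH$ is differentiable almost everywhere. Let $t_0$ be an active index and put $w(t)=\varphi(y_0-t)-\psi_b(y_0)$. Then $w\le b$ and $w(t_0)=b(t_0)$.

Take a continuous $\chi\colon T\to[0,1]$ that equals $1$ near $t_0$ and has support of small diameter. For small $\eta>0$ put
$$b'=(1-\chi)b+\chi\,(w-\eta).$$
Then $b'\le b$, and $b'$ is close to $b$. Moreover $\psi_{b'}(y_0)=\psi_b(y_0)+\eta$, and this maximum is attained exactly where $\chi=1$.

Let $H'$ be the function $H$ formed with $b'$. Apply (3.11) with indices from the interior of $\{\chi=1\}$. It gives $\delta>0$, independent of $\eta$, such that
$$H'(y)\ge H'(y_0)+\tfrac1{12}|y-y_0|\quad\text{for }|y-y_0|\le\delta.$$
On the rest of $D$ we have $H'\ge H>H(y_0)+\eta=H'(y_0)$ once $\eta$ is small. So $y_0$ is the unique minimizer of $H'$, and $(c,b')\in O_N$.

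On $\bigcap_NO_N$ the solution and its active index $t$ are unique. A nontrivial relation $0\in\lambda_0\nabla_xf+\lambda\,\partial g_t(x)$ would give $-a\in\partial\varphi(y-t)$, contradicting (3.10). The last assertion follows from (F1). ∎

## 4. Lipschitz property of the solution map

**Theorem 4.1.** *Let $\Omega$ be compact and assume (H1)–(H3). Then $\mathcal G$ in Theorem 3.1 can be chosen so that $S$ is single-valued and locally Lipschitz on $\mathcal G\cap\operatorname{dom}S$.*

The theorem applies even when the extended Nürnberger condition fails at all solutions interior to $\Omega$. This happens, for example, if one coordinate of $x$ does not occur in the constraints.

*Proof.* Keep $O'$, $W$ and $\tau$ from the proof of Theorem 3.1, where $\tau$ now includes the constant $L$. We show that $S$ is single-valued and $L$-Lipschitz on $O'$.

*Step 1: finite programs.* Fix an admissible set $F$. The set
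$$O_F=\{(p,\beta):(p,E_F\beta)\in O'\}$$
is open and convex. Let $(p,\beta)\in O_F$. In Step 4 of the proof of Theorem 3.1 we may use models with this same $F$, imposing (3.8) only for $t\in F$. The tuples $s^j$ then range over a finite set, so their limit $s$ is one of them and has type $\tau$.

Thus every $x\in S_F(p,\beta)$ is a local minimizer of $\mathcal P_s(p,\beta_s)$. By (3.5), $x\in K$, its value lies in $J$, and $(p,\beta_s)\in Q$. Condition (T2) shows that $S_F(p,\beta)$ is a single point $\xi_F(p,\beta)$. It also shows that $\xi_F$ is $L$-Lipschitz on each of the finitely many subsets of $O_F$ on which one tuple $s$ serves.

By (3.6) and (F2), $\mu_F$ is continuous on $O_F$. Hence $\xi_F$ is continuous, and it is $L$-Lipschitz on the closures of those subsets in $O_F$.

We now argue as in Hager [10]. On a segment in $O_F$, any point other than the final one lies in one of these closed sets together with later points. Move to the last point of that set on the segment, and repeat. No set is used twice, so the final point is reached in finitely many moves. Adding the estimates shows that $\xi_F$ is $L$-Lipschitz on $O_F$.

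*Step 2: passage to the limit.* Let $z=(p,b)$ and $z'=(p',b')$ belong to $O'$, and take admissible sets $F_j$ with $h(F_j)\to0$. By Lemma 2.2(a), the pairs $(p,b|_{F_j})$ and $(p',b'|_{F_j})$ lie in $O_{F_j}$ for large $j$.

The points $\xi_{F_j}(p,b|_{F_j})$ solve relaxations of (1.1) at $z$. Their cluster points are feasible because $h(F_j)\to0$, so they lie in $S(z)$. The same holds for $z'$. Therefore
$$\text{there are }x\in S(z)\text{ and }x'\in S(z')\text{ with }\|x-x'\|\le L\|z-z'\|.\tag{4.1}$$

*Step 3: uniqueness.* Suppose that $y,y'\in S(z)$ and $w=y-y'\ne0$. Let $z^\pm\in O'$ be obtained from $z$ by replacing $c$ with $c\mp\varepsilon w$. Comparing objective values shows that all $x^\pm\in S(z^\pm)$ satisfy
$$\langle w,x^+\rangle\ge\langle w,y\rangle,\qquad\langle w,x^-\rangle\le\langle w,y'\rangle.$$
Hence $\|x^+-x^-\|\ge\|w\|$. This contradicts (4.1) when $2L\varepsilon<1$. So $S$ is single-valued on $O'$, and (4.1) is the required estimate. ∎

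The proof of Corollary 3.3 gives a local version.

**Corollary 4.2.** *Assume (H1)–(H3), with $\Omega$ merely closed. For all $z$ in a residual subset of $Z$, every local minimizer $x$ of (1.1) lies in the interior of a closed ball $B$ with the following property. Near $z$, the solution map of (1.1) restricted to $\Omega\cap B$ is single-valued and Lipschitz, and its value at $z$ is $x$.*

Assumption (H2) cannot be dropped from Theorem 4.1, as the one-dimensional convex example in the introduction of [7] shows. Nor can (H3) be dropped, even for convex quadratic constraints.

**Example 4.3.** Let $m=0$, $T=[0,1]$, $x=(y_1,y_2,r)\in\Omega=[-1,1]^2\times[-2,2]$, and
$$f(x)=r,\qquad g_t(x)=(y_1-ty_2)^2-r.$$
For $\|b\|<1$ we have $\mu(b)=-\min b$. The solutions are the points $(y_1,y_2,\mu(b))\in\Omega$ with $(y_1-ty_2)^2\le b(t)-\min b$ for all $t$.

Let $t_0$ minimize $b$. For small $\varepsilon,\delta>0$ put
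$$b'=\max\{b,\min b+\varepsilon\},\qquad b''(t)=b'(t)+\delta(t-t_0)^2.$$
Since $b'$ attains its minimum on an interval, $S(b')=\{(0,0,\mu(b'))\}$. On the other hand, $(t_0\sqrt\delta,\sqrt\delta,\mu(b'))\in S(b'')$ and $\|b''-b'\|\le\delta$. So for every $b$ with $\|b\|<1$, the map $S$ fails to be pseudo-Lipschitz at $(b,(0,0,\mu(b)))$.

## 5. Special cases

Throughout this section $\Omega=X$. We first give a class of smooth, possibly nonconvex, programs for which the extended Nürnberger condition is itself generic.

**Proposition 5.1.** *Assume (H1)–(H3), and let $f(p,\cdot)$ and $g_t(p,\cdot)$ be of class $C^2$. Suppose that, for all $(p,x)$ and every nonempty open $W\subset T$, the gradients $\nabla_xg_t(p,x)$, $t\in W$, span $X$. Then, for all $z$ in a residual subset of $Z$, every local minimizer $x$ with $\nabla_xf(p,x)\ne0$ satisfies the extended Nürnberger condition.*

The spanning hypothesis holds, for instance, for $T=[0,1]$ and $g_t(x)=\sum_{i=1}^nt^{i-1}(x_i+x_i^3)$.

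*Proof.* Intersect the sets $\mathcal G$ of Theorem 4.1 over all closed rational balls, and let $z$ belong to the intersection. Choose such a ball $B$ with $x\in\operatorname{int}B$ and $x$ optimal over $B$. From now on all programs are restricted to $B$.

Let $T_0=\{s_1,\dots,s_k\}$ be given by Theorem 3.1. Then (CQ) holds and $k\ge1$. Suppose that $k<n$. By (iv) and Carathéodory's theorem, the gradients indexed by $T_0$ are linearly independent. Choose an index $t_*$ close to $s_1$ such that $u=\nabla_xg_{t_*}(p,x)$ lies outside their span.

Take a continuous $\chi\colon T\to[0,1]$ with $\chi(t_*)=1$ and with small support disjoint from $T_0$. For small $\varepsilon>0$ put
$$b'(t)=(1-\chi(t))\big(b(t)+\varepsilon d(t,T_0)\big)+\chi(t)\big(g_t(p,x)+d(t,t_*)\big).$$
Then $b'$ is close to $b$ and agrees with $b$ on $T_0$. The point $x$ is feasible for $(p,b')$, with active set exactly $T_0\cup\{t_*\}$. By (ii) and the continuity of $S$, we have $S(p,b')=\{x\}$.

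Replace $c$ by $c+w$ for small $w$. The Lipschitz property of $S$ shows that the new optimal value is at least $f(p,x)+\langle w,x\rangle-L\|w\|^2$. It is at most $f(p,y)+\langle w,y\rangle$ for each $y\in G(p,b')$. Taking $w=-\alpha(y-x)$ with a small fixed $\alpha>0$ gives
$$f(p,y)\ge f(p,x)+\kappa\|y-x\|^2\quad\text{on }G(p,b'),$$
for some $\kappa>0$. Since $t_*$ is active and $g_{t_*}(p,\cdot)$ is $C^2$, we also have $\langle u,y-x\rangle\le C\|y-x\|^2$ on $G(p,b')$.

Hence $x$ remains the solution when $c$ is replaced by $c-\eta u$ with small $\eta>0$. The negative gradient of the new objective is a strictly positive combination of all $k+1$ active gradients, and these are independent. So the only KKT set has $k+1$ elements. This contradicts the local constancy of $k$. ∎

Finally, consider the canonically perturbed convex program of [4] and [12, Section 5]:
$$\min\ \varphi(x)+\langle c,x\rangle\quad\text{subject to}\quad\varphi_t(x)\le b(t),\ t\in T.\tag{5.1}$$
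For definable data, the Slater and Nürnberger hypotheses of [4, Theorem 10] and [12, Corollary 5.4] can be dropped at generic parameters.

**Proposition 5.2.** *Let $\varphi$ and $\varphi_t$ be finite convex functions satisfying (H2), with $(t,x)\mapsto\varphi_t(x)$ continuous. For all $(c,b)$ in a residual subset of $\mathbb R^n\times C(T)$, either (5.1) has no solution, or its solution map is single-valued and Lipschitz on a neighbourhood of $(c,b)$.*

*Proof.* Uniformly bounded convex functions are uniformly Lipschitz on smaller balls, so (H1) holds. Assumption (H3) holds as well. Apply Corollary 4.2 at a solution. For nearby parameters, the unique solution over $B$ lies in $\operatorname{int}B$. By convexity it is the unique solution of (5.1). ∎
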